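# A large deviation approach to branched transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that branched optimal transport governs the large deviations of Brownian particles among Poissonian obstacles. In empty space, a doubly indexed system of independent particles has the quadratic Monge–Kantorovich cost as its rate function. We condition this system to survive in a common random medium and prove a large deviation principle whose rate function is concave in the transport plan. It is obtained by optimizing a transport cost over systems of pipes. For long observation times it is an explicit multiple of the Gilbert–Xia cost with exponent $1-1/d$. The two indices may tend to infinity at arbitrary relative speeds.

## 1. Introduction

This paper derives the branched transport problem from a standard model of diffusion in a random medium.

### 1.1. The branched transport problem

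Let $\mu,\nu$ be probability measures on $\mathbb R^d$, $d\ge2$, and let $\Pi(\mu,\nu)$ be the set of their couplings. The Monge–Kantorovich cost
$$\mathcal T_c(\mu,\nu)=\inf_{\rho\in\Pi(\mu,\nu)}\int c\,d\rho$$
charges each unit of mass separately. In Gilbert's problem [12], carrying a mass $m$ over a distance $l$ costs $l\,m^\alpha$ with $0<\alpha<1$. Masses then gain by travelling together, and optimal routes branch.

A *finite flow* from $\mu$ to $\nu$ is a finite family of oriented segments $\sigma=[\sigma^-,\sigma^+]$, with lengths $l_\sigma$ and masses $m_\sigma>0$, such that $\sum_\sigma m_\sigma(\delta_{\sigma^+}-\delta_{\sigma^-})=\nu-\mu$. Here $\mu$ and $\nu$ have finite supports. For general measures, Xia [23] defines
$$\mathcal G_\alpha(\mu,\nu)=\inf\ \liminf_{j\to\infty}\sum_{\sigma\in\Phi_j}l_\sigma m_\sigma^\alpha ,\tag{1.1}$$
where the infimum is over finite flows $\Phi_j$ from $\mu_j$ to $\nu_j$ with $\mu_j\to\mu$ and $\nu_j\to\nu$. This is the *branched transport cost*. See [2, 16] for its theory.

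### 1.2. Which large deviations?

Léonard [13] showed that $\mathcal T_c(\mu,\cdot)$ is a large deviation rate function. In the quadratic case his system consists of $n$ particles
$$X_i(t)=z_{n,i}+B_i(t)/\sqrt k,\qquad 1\le i\le n,\tag{1.2}$$
where the $B_i$ are independent standard Brownian motions and the empirical measure of the $z_{n,i}$ tends to $\mu$. As $n$ and then $k$ tend to infinity, the empirical measure at time $1$ obeys a large deviation principle (LDP) with speed $kn$. Its rate function is $\mathcal T_c(\mu,\cdot)$ with $c(x,y)=|x-y|^2/2$. The linearity of the cost reflects the independence of the particles.

We keep these particles and let them share a random medium. Fix $\beta,a>0$. Take closed balls of radius $a$ centred at the points of a Poisson process of intensity $\beta$, and shrink the picture by the factor $L=kn^{1/d}$. Condition on the event that no particle touches a ball up to time $\theta_k$. We prove that, if $1\ll\theta_k\ll k^{2/d}$, the empirical measure $N^k_n$ at time $\theta_k$ satisfies
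$$\mathbb P(N^k_n\approx\nu\mid\text{survival})\approx\exp\big(-kn\,\kappa\,\mathcal G_{1-1/d}(\mu,\nu)\big),\qquad \kappa=d\,\beta^{1/d}\Big(\frac{\chi}{d-1}\Big)^{1-1/d}.\tag{1.3}$$
Here $\chi^2$ is the principal Dirichlet eigenvalue of $-\Delta$ in the ball of unit volume of $\mathbb R^{d-1}$. We also identify the rate function when $\theta_k$ has a finite limit.

### 1.3. The origin of the exponent

The following heuristic explains (1.3). Dilate space by $k$, so that the Poisson intensity becomes $\beta n$. A circular pipe of length $kl$ and cross-section $A$ is free of obstacles with probability about $e^{-kn\beta lA}$. A particle with enough time goes through it with probability about $e^{-klw(A)}$, where
$$w(A)=\chi A^{-1/(d-1)}.$$
If $mn$ particles use the pipe, the first price is paid once and the second $mn$ times. Now
$$\min_{A>0}\{\beta A+m\,w(A)\}=\kappa\,m^{1-1/d}.\tag{1.4}$$
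For the best pipe, the $d$-th power of the radius is proportional to $m$. At a junction in dimension three this gives $r^3=r_1^3+r_2^3$, which is Murray's law for blood vessels [18].

### 1.4. Some comments about the results

The model contains no network and no fractional power of the mass. Both appear in the limit, and the constant $\kappa$ does not depend on the radius $a$.

The rate function on transport plans is concave, so it cannot be read off a Laplace transform as in [13]. The main task is to show that no arrangement of the obstacles does better than a system of round pipes. We reduce the problem to a subexponential number of coarse media, in each of which the particles are independent. We then bound the large deviations of one particle in an arbitrary sequence of such media.

The upper bound holds for any initial measure. For the lower bound, the sources must lie in a set of dimension less than $d$. Sources of full dimension are not treated.

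### 1.5. Literature

The link between small noise and optimal transport is due to Mikami [17] and Léonard [13, 14]. Particles which reproduce are related to unbalanced transport, see [5], which is a different problem from (1.1).

The survival probability of one particle among Poissonian obstacles was computed by Donsker and Varadhan [10]. Sznitman [20, 21] proved the LDP for its displacement, with a rate function expressed through non-explicit Lyapunov exponents. Our division of space into clearings and forest comes from his method of enlargement of obstacles. Boxes with a low density of obstacles are used in a similar way in [9].

Trees appear in other rare events, such as triple connections in subcritical percolation [3] and high moments of the one-dimensional stochastic heat equation [22]. Branched transport energies have been obtained as $\Gamma$-limits of deterministic functionals by Oudet and Santambrogio [19] and by Conti, Goldman, Otto and Serfaty [6]. Writing such an energy as a transport cost optimized over geometries is the point of view of Lohmann, Schmitzer and Wirth [15]. We know of no earlier LDP with the rate function (1.1).

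Our one-particle estimate combines two classical ideas: Carleman's use of the eigenvalues of cross-sections [4] and Davies' exponential weights [7].

### 1.6. Notation and standard facts

Probability measures carry the narrow topology and the Prokhorov distance. The marginals of $\rho$ are $\rho_0,\rho_1$. Other finite measures carry the vague topology, and $\|\lambda\|$ is the total mass of $\lambda$. An *arc* is a simple rectifiable curve and a *continuum* is a compact connected set. On such sets, "almost every" refers to the Hausdorff measure $\mathcal H^1$.

We use the Vitali–Besicovitch covering theorem, the contraction principle [8], and the following facts. For (G1)–(G3) see [1, Chapter 2] and [11, Chapter 3].

- **(G1)** If $\lambda$ is a finite measure and $A(z)=\limsup_{r\to0}\lambda(\bar B(z,r))/2r$, then $A\,\mathcal H^1\le\lambda$.
- **(G2)** Any two points of a continuum of finite length are joined by an arc inside it.
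- **(G3)** Let $I$ be an arc in a compact set $\Gamma$ of finite length, and let $h$ be bounded and Borel. At almost every $z\in I$, the arc-length parametrization has a unit derivative, $\mathcal H^1((\Gamma\setminus I)\cap\bar B(z,r))=o(r)$, and $\int_{I\cap\bar B(z,r)}h\,d\mathcal H^1=2rh(z)+o(r)$. Two arcs have the same tangent line at almost every common point.
- **(Faber–Krahn)** A compactly supported Lipschitz function $f$ on $\mathbb R^{d-1}$ with $|\{f\neq0\}|\le A$ satisfies $w(A)\|f\|_2\le\|\nabla f\|_2$.

### 1.7. Organization of the paper

Section 2 states the results. Section 3 studies one particle. Sections 4 and 5 prove the upper and lower bounds, and Section 6 deduces the theorems. Two lemmas on curves are proved in Section 7.

## 2. Statement of the results

### 2.1. Branched transport costs are LD rate functions

Let $\mathcal O$ be the union of the closed balls of radius $a/L$ centred at the points of a Poisson process of intensity $\beta L^d$, where $L=kn^{1/d}$. Under $\mathbb P$, it is independent of the particles (1.2).

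**Assumptions 2.1.**

1. The points $z_{n,i}$ lie in a compact set $Z$ of upper Minkowski dimension less than $d$, and $\frac1n\sum_i\delta_{z_{n,i}}\to\mu$.
2. The observation times satisfy $\theta_k\to\theta\in(0,\infty]$ and $\theta_k=o(k^{2/d})$.

Let $\Sigma$ be the event that no particle touches $\mathcal O$ during $[0,\theta_k]$, and let $\mathbb Q=\mathbb P(\cdot\mid\Sigma)$. Under $\mathbb Q$, the law of the paths is weighted by $e^{-\beta L^d|W|}$, where $W$ is the union of the $n$ Wiener sausages of radius $a/L$. Put
$$M^k_n=\frac1n\sum_{i=1}^n\delta_{(z_{n,i},X_i(\theta_k))},\qquad N^k_n=\frac1n\sum_{i=1}^n\delta_{X_i(\theta_k)}.$$

**Definition 2.2.** A family $\{Y^k_n\}$ obeys the *joint LDP* with rate function $I$ if, for every Borel set $B$, as $\min(k,n)\to\infty$,
$$-\inf_{\operatorname{int}B}I\le\liminf\frac1{kn}\log\mathbb Q(Y^k_n\in B)\le\limsup\frac1{kn}\log\mathbb Q(Y^k_n\in B)\le-\inf_{\operatorname{cl}B}I .$$
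The rate function is *good* if its level sets are compact.

The joint LDP implies the iterated LDP of [13], in either order of the limits.

A *pipe system* is a Borel function $A:\mathbb R^d\to[0,\infty]$, where $A(z)$ stands for the cross-section at $z$. Its volume is $V(A)=\int A\,d\mathcal H^1$. With $w(0)=\infty$ and $w(\infty)=0$, it defines the cost
$$c_A(x,y)=\inf\ \frac12\int_0^\tau\Big(|\dot\gamma_t|^2+w(A(\gamma_t))^2\Big)dt .\tag{2.1}$$
The infimum is over finite $\tau\in[0,\theta]$ and absolutely continuous paths with $\gamma_0=x$, $\gamma_\tau=y$. In particular $c_A(x,x)=0$. The sets $\{c_A<b\}$ are analytic, so $c_A$ is universally measurable. Define
$$\bar S(\rho)=\inf_A\Big\{\beta V(A)+\int c_A\,d\rho\Big\},\tag{2.2}$$
and let $S(\rho)=\bar S(\rho)$ if $\rho_0=\mu$ and $S(\rho)=\infty$ otherwise.

**Theorem 2.3.** *Under Assumptions 2.1, $\mathbb P(\Sigma)=e^{-o(kn)}$ and $\{M^k_n\}$ obeys the joint LDP with the good rate function $S$. When $S(\rho)$ is finite, the infimum in (2.2) is attained. The family $\{N^k_n\}$ obeys the joint LDP with the good rate function*
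$$T(\nu)=\inf_A\big\{\beta V(A)+\mathcal T_{c_A}(\mu,\nu)\big\}.$$

If one puts $\beta=0$ and $\theta=1$ in this formula, the best choice is $A\equiv\infty$ and one finds the quadratic cost of [13]. For $\theta=\infty$ one finds Gilbert's problem.

**Theorem 2.4.** *If $\theta=\infty$, then $T(\nu)=\kappa\,\mathcal G_{1-1/d}(\mu,\nu)$ for every $\nu$, with $\kappa$ given by (1.3).*

**Examples 2.5.** Let all particles start at $0$, and let $\theta=\infty$.

1. We have $T(\delta_y)=\kappa|y|$. In the plane, $\kappa=2\sqrt{\pi\beta}$.
2. In the plane, let $\nu$ give mass $1/2$ to each of the points $(u,\pm v)$, with $u>v>0$. The optimal flow is a Y whose arms form a right angle, and $T(\nu)=2\sqrt{\pi\beta}\,(u+v)$.
3. For bounded continuous $f$, let $u=\mathbb E[e^{kf(X_1(\theta_k))};\,X_1\text{ survives}\mid\mathcal O]$. This is the value at $(\theta_k,0)$ of a solution of the heat equation outside $\mathcal O$. Varadhan's lemma gives its high moments:
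$$\frac1{kn}\log\mathbb E[u^n]\to\sup_\nu\Big\{\int f\,d\nu-\kappa\,\mathcal G_{1-1/d}(\delta_0,\nu)\Big\}.$$

### 2.2. Convergence of the medium

The pipes can be seen in the conditioned medium. Put
$$\ell=\lceil n^{1/(2d)}\rceil,\qquad \delta_n=1/\log n .$$
Tile $\mathbb R^d$ by closed *boxes* of side $\ell/L$, each made of $\ell^d$ *cells* of side $1/L$. A box is a *clearing* if at most $\delta_n\ell^d$ of its cells contain a Poisson point. Otherwise it is a *forest* box. For a Borel set $D$, write
$$\lambda^D=k^{d-1}\mathbf 1_D\,dx .$$
Let $\mathcal D$ be the union of the clearings touched by the particles during $[0,\theta_k]$, and put $\Lambda^k_n=\lambda^{\mathcal D}$.

**Theorem 2.6.** *Let $F$ be closed, with $b:=\inf_FT=\inf_{\operatorname{int}F}T<\infty$. Call $A$ optimal if $\beta V(A)+\int c_A\,d\rho=b$ for some $\rho$ with $\rho_0=\mu$ and $\rho_1\in F$. If an open set $\mathcal U$ contains $A\,\mathcal H^1$ for every optimal $A$, then*
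$$\limsup\frac1{kn}\log\mathbb Q(\Lambda^k_n\notin\mathcal U\mid N^k_n\in F)<0 .$$

### 2.3. The proofs

All three theorems follow from Propositions 4.2 and 5.2, as shown in Section 6.

## 3. Large deviations of one particle in a thin medium

In this section and the next, $(k,n)$ runs through a sequence $(k_j,n_j)$ with both entries tending to infinity. The index $j$ is usually omitted.

Fix $V_0<\infty$ and a sequence $\varepsilon\to0$. A *thin medium* is a pair $(O,D)$, with $O$ closed and $D$ Borel, such that $\|\lambda^D\|\le V_0$ and
$$k\|f\|_{L^2(D^c)}\le\varepsilon\|\nabla f\|_2\qquad\text{for all }f\in C_c^\infty(O^c).\tag{3.1}$$
We consider a sequence of thin media. Under $P_x$, let $X_t=x+B(t)/\sqrt k$, and let $\zeta$ be the hitting time of $O$.

An *energy* is any $E\ge0$ if $\theta<\infty$. If $\theta=\infty$, the only energy is $E=0$, and then $E\theta=0$. The function
$$w_E(A)=\sqrt{2E+w(A)^2}$$
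is convex and strictly decreasing. For an arc $I$, put
$$C_A(I)=\sup_E\Big\{\int_Iw_E(A)\,d\mathcal H^1-E\theta\Big\}.$$

### 3.1. Preliminary results

The first lemma is a form of Maupertuis' principle. It is proved in Section 7.

**Lemma 3.1.** *For $x\ne y$, $c_A(x,y)$ is the infimum of $C_A(I)$ over the arcs $I$ from $x$ to $y$.*

Fix an energy $E$. A pair $p,q>0$ is *admissible* if $p-qA<w_E(A)$ for all $A>0$. Given such a pair, an open set $U$ and a unit vector $e$, define
$$v(s)=k^{d-1}\mathcal H^{d-1}(D\cap U\cap\{x\cdot e=s\}),\qquad \phi(s)=\int_0^s(p-qv(u))^+du .$$
We call $\psi(x)=\phi(x\cdot e)$ the *weight* associated with $(U,e,p,q)$. The function $\phi$ is nondecreasing and $p$-Lipschitz, and
$$\phi(t)-\phi(s)\ge p(t-s)-q\lambda^D(U)\qquad(s\le t).\tag{3.2}$$

**Lemma 3.2.** *Suppose $\varepsilon$ is small enough, depending only on $d,E,p,q$. Then for all $x$, all $t\ge1/k$ and all Borel sets $Y$,*
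$$E_x\big[e^{k|\psi(X_t)-\psi(x)|};\ X[0,t]\subset U\setminus O,\ X_t\in Y\big]\le C_{d,p}\,k^{d/2}|Y|^{1/2}e^{kEt}.$$

*Proof.* By compactness of $[0,p/q]$ there is $\delta>0$ such that $(p-qA)^+\le(1-\delta)w_E(A+\delta)$ for all $A\ge0$. Let $W(s)=w(v(s)+\delta)$ if $v(s)\le p/q$, and $W(s)=0$ otherwise. Then
$$|\nabla\psi(x)|^2\le2E+(1-\delta)^2W(x\cdot e)^2 .$$

Take $f\in C_c^\infty(U\setminus O)$ and a hyperplane $H=\{x\cdot e=s\}$ with $v(s)\le p/q$. Put $b=\|f\|_{L^2(H\setminus D)}$ and $h=b\,(k^{d-1}/\delta)^{1/2}$. By Chebyshev's inequality, the set $\{|f|>h\}\cap H$ has measure at most $k^{1-d}(v(s)+\delta)$. The Faber–Krahn inequality in $H$ gives
$$kW(s)\,\|(|f|-h)^+\|_{L^2(H)}\le\|\nabla f\|_{L^2(H)}.$$
On the other hand, $\|\,|f|\wedge h\,\|^2_{L^2(H)}\le b^2(1+v(s)/\delta)$. Since $W\le w(\delta)$, we obtain
$$kW(s)\|f\|_{L^2(H)}\le\|\nabla f\|_{L^2(H)}+Ck\|f\|_{L^2(H\setminus D)},$$
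with $C=C(d,E,p,q)$. Take $L^2$ norms in $s$ and use (3.1). This gives $k\|Wf\|_2\le(1+C\varepsilon)\|\nabla f\|_2$. Once $(1-\delta)(1+C\varepsilon)\le1$, we have by density
$$k^2\int|\nabla\psi|^2f^2\le2Ek^2\int f^2+\int|\nabla f|^2,\qquad f\in H^1_0(U\setminus O).\tag{3.3}$$

Let $u_t$ be the density of the particle killed on leaving $U\setminus O$. Let $\varphi$ be a bounded truncation of $\pm(\psi-\psi(x))$, and put $f_t=e^{k\varphi}u_t$. Since $\partial_tu=\Delta u/2k$, (3.3) yields
$$\frac d{dt}\|f_t\|_2^2=-\frac1k\int\big(|\nabla f_t|^2-k^2|\nabla\varphi|^2f_t^2\big)\le2kE\|f_t\|_2^2 .$$
The function $u_{1/k}$ is bounded by the Gaussian density of mean $x$ and variance $k^{-2}$, and $|\varphi|\le p|\cdot-x|$. Hence $\|f_{1/k}\|_2\le C_{d,p}k^{d/2}$. Apply the Cauchy–Schwarz inequality on $Y$, remove the truncation and add the bounds for the two signs. $\square$

Now fix finitely many quadruples $(U_i,e_i,p_i,q_i)$ with $U_i$ bounded, all admissible for the same $E$. Let $\psi_i$ be their weights. A *passage* is an interval $(s,t)\subset[0,\theta_k]$ together with an index $i$ such that $X(s,t)\subset U_i$. Its *gain* is $|\psi_i(X_t)-\psi_i(X_s)|$.

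**Lemma 3.3.** *Fix an integer $m$ and a real $b$. Let $\mathcal E$ be the event that $\zeta>\theta_k$ and that some family of at most $m$ disjoint passages has total gain at least $b$. Then*
$$\limsup\frac1k\log\sup_xP_x(\mathcal E)\le E\theta-b .$$

*Proof.* Let $\eta>0$. Outside an event of probability at most $C(1+k\theta_k)e^{-c\eta^2k^2}$, the path oscillates by at most $\eta$ on every subinterval of $[0,\theta_k]$ of length $1/k$.

Replace each passage by its largest closed subinterval with endpoints in $k^{-1}\mathbb Z$. Discard it if it contains fewer than two such points. The total gain drops by at most $2m\eta\max_ip_i$.

The number of choices for these intervals and their indices is polynomial in $k$. For each choice, the Markov property, Lemma 3.2 with $Y=U_i$, and Markov's inequality bound the probability by
$$(Ck^{d/2})^m\exp\big(k(E\theta_k-b+2m\eta\max_ip_i)\big).$$
Let $\eta\to0$. $\square$

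### 3.2. The upper bound for one particle

Define the lower semicontinuous function
$$J(x,y)=\lim_{\eta\to0}\liminf\ -\frac1k\log\sup_{|x'-x|<\eta}P_{x'}\big(\zeta>\theta_k,\ |X_{\theta_k}-y|<\eta\big).$$

**Proposition 3.4.** *Suppose that $\lambda^D\to\lambda$ vaguely, and let $A$ be the upper density of $\lambda$ defined in (G1). Then:*

*(a) there is $C_0$ such that eventually $\sup_xE_x[e^{k|X_{\theta_k}-x|};\zeta>\theta_k]\le e^{C_0k}$;*

*(b) $J\ge c_A$.*

*Proof.* Fix $q_0$ so large that $(2,q_0)$ is admissible for $E=0$.

Let us prove (a). Apply Lemma 3.2 with this pair, $U=\mathbb R^d$, $e=(y-x)/|y-x|$ and $Y=B(y,1)$. By (3.2),
$$P_x(\zeta>\theta_k,\ X_{\theta_k}\in B(y,1))\le Ck^{d/2}\exp\big(-k(2|y-x|-2-q_0V_0)\big).$$
Summing over a lattice of points $y$ gives (a).

Let us prove (b). We may assume $x\ne y$. Let $\mathcal R=X[0,\theta_k]$, and let $d_H$ be the Hausdorff distance.

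*Step 1: reduction to one continuum.* A path which starts in $B(x,1)$ and leaves $U=B(x,R)$ has a passage in $U$ of displacement at least $R-1$. For one of the coordinate directions, and the pair $(2,q_0)$, its gain is at least $2(R-1)/\sqrt d-q_0V_0$. By Lemma 3.3, the exponential cost of surviving and leaving $B(x,R)$ tends to infinity with $R$.

The continua in $\bar B(x,R)$ form a compact space for $d_H$. An open cover of those containing $x$ and $y$ has a finite subcover. For small $\eta$, this subcover also covers those meeting both $B(x,\eta)$ and $B(y,\eta)$. It is therefore enough to prove, for each continuum $\Gamma\ni x,y$, that
$$\lim_{\eta\to0}\limsup\frac1k\log\sup_{|x'-x|<\eta}P_{x'}\big(\zeta>\theta_k,\ d_H(\mathcal R,\Gamma)<\eta\big)\le-c_A(x,y).\tag{3.4}$$

*Step 2: continua of infinite length.* Let $x,z_1,\dots,z_m$ be a maximal $3r$-separated subset of $\Gamma$. If $\mathcal H^1(\Gamma)=\infty$, then $mr\to\infty$ as $r\to0$.

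For $\eta<r/2$, a path as in (3.4) has a passage of displacement at least $r/2$ in each of the disjoint balls $B(z_i,r)$. Use the coordinate directions and the pair $(2,q_0)$. By (3.2), the total gain is at least $mr/\sqrt d-q_0V_0$. By Lemma 3.3, the left side of (3.4) is $-\infty$.

*Step 3: the gain near a typical point.* Suppose now that $\mathcal H^1(\Gamma)<\infty$. By (G2) there is an arc $I\subset\Gamma$ from $x$ to $y$. By (G1), $A$ is finite almost everywhere. Fix an energy $E$ and a bounded Borel function $h$ with $0\le h<w_E(A)$ almost everywhere on $I$.

Let $z\ne x$ be a point of $I$ where $A(z)<\infty$, $h(z)<w_E(A(z))$ and (G3) holds. Let $e$ be the tangent there. By convexity of $w_E$, there is an admissible pair with
$$p-qA(z)>h(z).\tag{3.5}$$

Take $z$ as the origin. If a point of $\Gamma\cap\bar B(0,2r)$ is at distance $\xi$ from $I$, connectedness gives $\mathcal H^1((\Gamma\setminus I)\cap\bar B(0,4r))\ge\xi$. So by (G3) there is $\xi=\xi(r)>0$, with $\xi=o(r)$, such that:

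- every point of $\Gamma\cap\bar B(0,2r)$ is within $\xi$ of the line $\mathbb Re$;
- every point $se$ with $|s|\le r$ is within $\xi$ of $\Gamma$.

Let $U=B(0,r)$ with $r$ small, and consider a path as in (3.4) with $\eta\le\xi$. It starts outside $\bar U$. Each of its excursions in $U$ therefore begins on $\partial U$, at a point where $|X\cdot e|\ge r-2\xi$. Call the excursion *left* or *right* according to the sign of $X\cdot e$ there.

Let $u_-$ be the supremum of $X\cdot e$ over the left excursions, or $-r$ if there are none. Let $u_+$ be the infimum over the right excursions, or $r$ if there are none. No point of $\mathcal R\cap U$ has its $e$-coordinate in $(u_-,u_+)$. Since each $se$ with $|s|\le r$ is within $2\xi$ of $\mathcal R$, this forces $u_+-u_-\le4\xi$.

Follow a left excursion until it comes within $\xi$ of the level $u_-$, and a right one until it comes within $\xi$ of the level $u_+$. This gives at most two disjoint passages. For the weight of $(U,e,p,q)$, their total gain is at least
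$$\phi(u_-)-\phi(-r)+\phi(r)-\phi(u_+)-6p\xi\ \ge\ 2pr-10p\xi-q\lambda^D(U).$$
We have $\limsup\lambda^D(U)\le\lambda(\bar U)\le2rA(z)+o(r)$. By (3.5) and (G3), for every small $r$ the gain is therefore eventually larger than $\int_{I\cap\bar U}h\,d\mathcal H^1$.

*Step 4: covering.* By the Vitali–Besicovitch theorem, finitely many disjoint closed balls as in Step 3 cover $I$ up to an arbitrarily small length. Passages in different balls are disjoint in time. By Lemma 3.3, the left side of (3.4) is at most $E\theta-\int_Ih\,d\mathcal H^1$.

Let $h$ increase to $w_E(A)$ and optimize over $E$. We obtain the bound $-C_A(I)$, and (3.4) follows from Lemma 3.1. $\square$

## 4. Large deviations of the doubly indexed system. The upper bound

In this section the initial positions are arbitrary, provided that their empirical measures $\mu_j$ converge to some $\mu$. For a fixed closed set $O$, let $\Sigma_O$ be the event that no particle touches $O$ during $[0,\theta_k]$.

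### 4.1. Reduction to thin media

When $n$ grows slowly, there are too many boxes for a union bound over all coarse media. We only count the clearings which the particles visit.

**Lemma 4.1.** *There is a sequence $\varepsilon\to0$ such that, for every $V_0$ and uniformly in the Borel sets $F,G$,*
$$\mathbb P(\Sigma,\,M^k_n\in F,\,\Lambda^k_n\in G)\le e^{-(\beta V_0-o(1))kn}+e^{o(kn)}\sup\ e^{-\beta kn\|\lambda^D\|}\,\mathbb P(\Sigma_O,\,M^k_n\in F).$$
*The supremum is over the thin media $(O,D)$ with $\lambda^D\in G$.*

*Proof.* Write $\delta=\delta_n$. The constants depend only on $a$ and $d$.

*Step 1: one box.* Distinct boxes are clearings independently, each with probability at most
$$\binom{\ell^d}{\lfloor\delta\ell^d\rfloor}e^{-\beta(1-\delta)\ell^d}=e^{-(\beta-o(1))\ell^d}.\tag{4.1}$$
In a forest box $Q$ we have $|\mathcal O\cap Q|\ge c\delta|Q|$. This has two consequences.

First, let $f$ vanish on $\mathcal O$ and have mean $\bar f$ on $Q$. Then $c\delta|Q|\bar f^2\le\int_Q(f-\bar f)^2$, and Poincaré's inequality gives
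$$k^2\int_Qf^2\le\varepsilon^2\int_Q|\nabla f|^2,\qquad\varepsilon^2=C\ell^2n^{-2/d}\delta^{-1}\to0 .\tag{4.2}$$

Second, a particle started in $Q$ hits $\mathcal O$ before leaving the concentric triple box with probability at least $c\delta$. Indeed, at the diffusive time of $Q$, the Dirichlet heat kernel of the triple box is at least $c/|Q|$ on $Q\times Q$.

*Step 2: few forest boxes are visited.* Fix $\mathcal O$ and follow particle $i$. Start a trial when it touches a forest box, end the trial when it leaves the triple of that box, and repeat. Each trial touches at most $5^d$ boxes.

Let $K_i$ be the number of forest boxes touched up to time $\theta_k$. By the strong Markov property, the particle survives with $K_i>5^dm$ with probability at most $(1-c\delta)^m$. Hence the expectation of $e^{c'\delta K_i}$ on survival is at most $C$. With $K^*=kn\delta^{-2}$, conditional independence gives
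$$\mathbb P\Big(\Sigma,\ \sum_iK_i>K^*\Big)\le C^ne^{-c'kn/\delta}.$$
This is superexponentially small at speed $kn$.

*Step 3: counting.* Suppose that $\sum_iK_i\le K^*$ and that $\mathcal D$ consists of $K\ge1$ boxes. Each connected component of the set of touched boxes contains a starting point. List the boxes of $\mathcal D$ along depth-first tours of spanning trees of these components.

Describe each listed box by its displacement from the previous one, or from the box of one of the $n$ starting points. The $\ell^1$ norms of these displacements sum to at most $2d(K^*+K)$. The number of possible sets $\mathcal D$ is therefore at most
$$(n+1)^K\big(C(1+K^*/K)\big)^{dK}.$$
Since $\log(1+t)\le\log\delta^{-3}+\delta^3t$, the logarithm of this number is $o(K\ell^d)+o(kn)$.

A union $D$ of $K$ boxes satisfies $K\ell^d=kn\|\lambda^D\|$. By (4.1), the sets with $\|\lambda^D\|>V_0$ contribute at most $e^{-(\beta V_0-o(1))kn}$ in total. There remain $e^{o(kn)}$ sets.

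*Step 4: one set.* Fix one of the remaining sets $D$. Its boxes are all clearings with probability at most $e^{-\beta kn\|\lambda^D\|+o(kn)}$. Let $O$ be the union of $\mathcal O$ and of all the clearings which are not boxes of $D$. By (4.2), $(O,D)$ is a thin medium. On $\Sigma\cap\{\mathcal D=D\}$ the particles avoid $O$. Condition on the Poisson process and sum over $D$. $\square$

### 4.2. The upper bound

**Proposition 4.2.** *Let $F_1\supset F_2\supset\cdots$ be closed sets of probability measures on $\mathbb R^{2d}$, and let $G$ be a closed set of finite measures. Suppose that*
$$\limsup_j\frac1{kn}\log\mathbb P(\Sigma,\ M^k_n\in F_j,\ \Lambda^k_n\in G)\ge-b>-\infty .$$
*Then there exist $\rho\in\bigcap_jF_j$ with $\rho_0=\mu$, a measure $\lambda\in G$ and a pipe system $A$ such that*
$$A\,\mathcal H^1\le\lambda,\qquad \beta\|\lambda\|+\int c_A\,d\rho\le b .$$

*Proof.* Apply Lemma 4.1 with $V_0>b/\beta$. Along a subsequence we find thin media with $\lambda^D\to\lambda\in G$ and $\|\lambda^D\|\to v\ge\|\lambda\|$, such that
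$$\liminf\frac1{kn}\log\mathbb P(\Sigma_O,\ M^k_n\in F_j)\ge\beta v-b .\tag{4.3}$$
Let $A$, $J$ and $C_0$ be given by Proposition 3.4 for this subsequence. Put $\mathcal J(\rho)=\int J\,d\rho$ if $\rho_0=\mu$, and $\mathcal J(\rho)=\infty$ otherwise. This function is lower semicontinuous.

In a fixed medium the particles are independent, so Laplace transforms factorize as in [13]. Let $f$ be bounded and continuous with $0\le f\le J$. The definition of $J$, a finite covering and Proposition 3.4(a) show that
$$E_x\big[e^{kf(x,X_{\theta_k})};\ \zeta>\theta_k\big]\le e^{o(k)}$$
uniformly for $x$ in compact sets. This expectation is always at most $e^{k\sup f}$, and $(\mu_j)$ is tight. Hence
$$\mathbb E\big[e^{kn\int f\,dM^k_n};\ \Sigma_O\big]\le e^{o(kn)}.$$

Now $J$ is an increasing limit of such functions $f$. By Markov's inequality, whenever $t<\mathcal J(\rho)$, some neighbourhood $\mathcal V$ of $\rho$ satisfies
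$$\limsup\frac1{kn}\log\mathbb P(\Sigma_O,\ M^k_n\in\mathcal V)\le-t .\tag{4.4}$$
If $\rho_0\ne\mu$, this holds because the first marginal of $M^k_n$ is $\mu_j$.

Let $\mathcal K$ be the compact set of those $\rho$ with $\rho_0\in\{\mu,\mu_1,\mu_2,\dots\}$ and $\int|y-x|\,d\rho\le C_0+b+1$. By Proposition 3.4(a),
$$\mathbb P(\Sigma_O,\ M^k_n\notin\mathcal K)\le e^{-(b+1)kn}.$$
With (4.3) and (4.4), this shows that each compact set $F_i\cap\mathcal K\cap\{\mathcal J\le b-\beta v\}$ is nonempty. These sets decrease, so they have a common point $\rho$. We conclude by $J\ge c_A$ and (G1). $\square$

## 5. Large deviations of the doubly indexed system. The lower bound

Assumptions 2.1 are in force.

### 5.1. Networks

A *network* consists of finitely many segments and finitely many routes. The segments $\sigma$ may overlap, and have lengths $l_\sigma>0$ and sections $A_\sigma\in(0,\infty)$. A route $\pi$ is a possibly empty chain of distinct segments from a point $x_\pi$ to a point $y_\pi$, and has a mass $m_\pi\ge0$. The masses sum to one. The *plan* of the network is $\sum_\pi m_\pi\delta_{(x_\pi,y_\pi)}$. Its *cost* is
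$$\beta\sum_\sigma l_\sigma A_\sigma+\sum_\pi m_\pi C_\pi,\qquad C_\pi=\sup_E\Big\{\sum_{\sigma\in\pi}l_\sigma w_E(A_\sigma)-E\theta\Big\}.\tag{5.1}$$

Translate the dyadic grid so that the boundaries of all its cubes are $\mu$-null. A *cube of generation $g$* is a half-open cube of this grid, of side $2^{-g}$, which meets $Z$. There is $s\in(0,d)$ such that their number is at most $C2^{gs}$. The next lemma is proved in Section 7.

**Lemma 5.1.** *Let $S(\rho)<b<\infty$ and $\eta>0$. There is an integer $m$ such that, for every large $g_0$, some network has the following properties. Its cost is less than $b$ and its plan is within $\eta$ of $\rho$. All its routes start in cubes of generation $g_0$. Between one and $m$ routes start in each such cube $Q$, and their total mass is $\mu(Q)$.*

### 5.2. The lower bound

**Proposition 5.2.** *For every $\rho$ and every neighbourhood $\mathcal V$ of $\rho$, as $\min(k,n)\to\infty$,*
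$$\liminf\frac1{kn}\log\mathbb P(\Sigma,\ M^k_n\in\mathcal V)\ge-S(\rho).$$

*Proof.* Let $S(\rho)<b<\infty$, and let $\mathcal V$ contain the ball of radius $3\eta$ around $\rho$. Take $m$, a large $g_0$ and a network from Lemma 5.1. Put $\delta=2^{-g_0(1-s/d)}$. Constants denoted by $C$ depend neither on $g_0$ nor on the network.

Assign each particle to a route which starts in its own cube of generation $g_0$, so that the fraction assigned to $\pi$ tends to $m_\pi$. If every particle ends within $o(1)$ of the endpoint of its route, then eventually $M^k_n\in\mathcal V$.

Dilate both space and time by $k$. The particles become standard Brownian motions observed at time $k\theta_k$. The obstacles have intensity $\beta n$ and radius $an^{-1/d}$. We construct a region to be emptied and guide each particle inside it.

*Step 1: gathering the particles.* Put $r_g=(n\wedge2^{gs})^{-1/d}$. The ratio $k2^{-g}/r_g$ decreases to zero in $g$. Let $g_1$ be the last $g$ for which it is at least one. For large $k$ we have $g_1\ge g_0$, and $k2^{-g_1}\le2r_{g_1}$.

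Consider a particle which starts at $kz$ and has route $\pi$. Let $o_g$ be the dilated centre of the cube of generation $g$ containing $z$. The particle will follow the polygonal line
$$kz,\ o_{g_1},\ o_{g_1-1},\ \dots,\ o_{g_0},\ kx_\pi .$$
Give generation $g$ to the segment issued from $o_g$, and generation $g_1$ to the first segment. Cut each segment of generation $g$ into at most $Ck2^{-g}/r_g$ steps of length at most $r_g$.

Suppose the particle is within $r_g$ of the beginning of a step. With a probability bounded below by a dimensional constant, it stays within $3r_g$ of that point for a time $r_g^2$ and ends within $r_g$ of the end of the step. The number of steps is at most
$$Ck\sum_{g\ge g_0}2^{-g}/r_g\le Ck\delta .$$
So, with probability at least $e^{-Ck\delta}$, the particle arrives within distance $1$ of $kx_\pi$ at a deterministic time at most $Ck\delta$.

We empty the $3r_g$-neighbourhoods of the segments of generation $g$. Since $an^{-1/d}\le ar_g$, it suffices to exclude Poisson points from their $(3+a)r_g$-neighbourhoods. At most $Cr_g^{-d}$ cubes of generation $g$ contain a particle, and each contributes at most $m$ segments. The first segments add only a ball of radius $Cr_{g_1}$ around each $o_{g_1}$. The excluded volume is at most
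$$Cm\sum_{g_0\le g\le g_1}r_g^{-d}\cdot k2^{-g}r_g^{d-1}\le Cmk\delta .$$

*Step 2: the pipes.* Around each dilated segment $k\sigma$, prolonged by $\sqrt k$ at both ends, put a circular cylinder of section $A_\sigma$. Around each point $kx_\pi$ and $ky_\pi$ put a ball of radius $R_k$, where $\theta_k^{1/2}\ll R_k\ll k^{1/d}$. The $an^{-1/d}$-neighbourhood of these sets has volume at most $k(\sum_\sigma l_\sigma A_\sigma+o(1))$. So the regions of Steps 1 and 2 are free of obstacles with probability at least
$$\exp\Big(-\beta kn\Big(\sum_\sigma l_\sigma A_\sigma+Cm\delta+o(1)\Big)\Big).\tag{5.2}$$

*Step 3: the journey.* The second half of the proof of Lemma 3.1, applied to a route $\pi$, gives finite durations $\tau_\sigma$ with sum at most $\theta$ and action at most $C_\pi+\delta$. If $\theta<\infty$, multiply them by $1-C\delta$ to leave time for Step 1. In both cases, for large $k$, the whole journey described here takes less than $k\theta_k$, and
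$$\sum_{\sigma\in\pi}\Big(\frac{l_\sigma^2}{2\tau_\sigma}+\frac{\tau_\sigma w(A_\sigma)^2}2\Big)\le(1+C\delta)(C_\pi+\delta).\tag{5.3}$$

Let $r_*$ be the minimum of $1$ and half the smallest radius of the cylinders. In one unit of time, with probability bounded below, the particle moves within $r_*$ of $kx_\pi$ without leaving the ball of radius $R_k$.

From within $r_*$ of one end of $k\sigma$, we ask it to stay in the cylinder for a time $k\tau_\sigma$ and to finish within $r_*$ of the other end. Its transverse and longitudinal components are independent.

- By the eigenfunction expansion, the transverse component stays in the section and ends within $r_*/2$ of the axis with probability at least $\exp(-k\tau_\sigma w(A_\sigma)^2/2-O(1))$.
- The longitudinal component ends within $r_*/2$ of its target with probability $\exp(-kl_\sigma^2/(2\tau_\sigma)-O(\log k))$. By the reflection principle, the corresponding bridge reaches an end of the prolonged cylinder with probability $o(1)$.

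After the last segment, the particle waits in $B(ky_\pi,R_k)$ until time $k\theta_k$. This has probability at least $c\,e^{-Ck\theta_k/R_k^2}=e^{-o(k)}$.

Multiply these bounds over the particles and use (5.2) and (5.3). The lower limit in the statement is at least $-(1+C\delta)(b+\delta)-Cm\delta$. Since $m$ does not depend on $g_0$, we conclude by letting $g_0\to\infty$. $\square$

## 6. Applications to branched transport

The two bounds together give a compactness property of the variational problem.

**Lemma 6.1.** *Let $\bar S(\rho_j)\le b<\infty$. Suppose that the first marginals $\mu_j$ of the $\rho_j$ converge, and that each is carried by a compact set of upper Minkowski dimension less than $d$. Then $(\rho_j)$ has a cluster point $\rho$, and there is $A$ with $\beta V(A)+\int c_A\,d\rho\le b$.*

*Proof.* Let $F_j$ be the closure of the union of the balls $B(\rho_i,1/i)$, $i\ge j$. Apply Proposition 5.2 with $\mu_j$ in place of $\mu$. It provides $k_j,n_j\ge j$ and initial positions, with empirical measure within $1/j$ of $\mu_j$, such that
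$$\frac1{k_jn_j}\log\mathbb P(\Sigma,\ M^{k_j}_{n_j}\in F_j)\ge-b-1/j .$$
Now apply Proposition 4.2. Every point of $\bigcap_jF_j$ is a cluster point of $(\rho_j)$, and $V(A)\le\|\lambda\|$. $\square$

*Proof of Theorem 2.3.* The diagonal plan has $S=0$, as one sees with $A\equiv0$. So Proposition 5.2 gives $\mathbb P(\Sigma)=e^{-o(kn)}$, and it also gives the lower bound for $M^k_n$. The upper bound is Proposition 4.2 with a constant sequence $F_j$ and no constraint on $\Lambda^k_n$.

By Lemma 6.1, the level sets of $S$ are compact. The same lemma with a constant sequence shows that the infimum in (2.2) is attained. The LDP for $N^k_n$ follows by contraction. $\square$

*Proof of Theorem 2.4.* Write $\alpha=1-1/d$. Since $\theta=\infty$, we have $C_\pi=\sum_{\sigma\in\pi}l_\sigma w(A_\sigma)$. In a network, let $m_\sigma$ be the total mass of the routes which use $\sigma$. By (1.4), the cost (5.1) satisfies
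$$\sum_\sigma l_\sigma\big(\beta A_\sigma+m_\sigma w(A_\sigma)\big)\ge\kappa\sum_\sigma l_\sigma m_\sigma^\alpha .$$
Cancelling opposite directions of travel gives a finite flow between the marginals of the plan, with masses at most $m_\sigma$. By Lemma 5.1, $\kappa\,\mathcal G_\alpha(\mu,\nu)\le S(\rho)$ for every $\rho\in\Pi(\mu,\nu)$. Hence $\kappa\,\mathcal G_\alpha(\mu,\nu)\le T(\nu)$.

Conversely, let $\kappa\,\mathcal G_\alpha(\mu,\nu)<b$. Take finite flows from $\mu_j\to\mu$ to $\nu_j\to\nu$ with $\kappa\sum l_\sigma m_\sigma^\alpha\le b$. Decompose each flow into paths and cycles, and drop the cycles. This gives a plan $\rho_j\in\Pi(\mu_j,\nu_j)$, carried along routes which load each $\sigma$ with mass at most $m_\sigma$.

Let $A_\sigma$ be the minimizer in (1.4) for $m_\sigma$, and put $A=\sum_\sigma A_\sigma\mathbf 1_\sigma$. Running along each $\sigma$ at speed $w(A_\sigma)$ in (2.1), we find
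$$\bar S(\rho_j)\le\sum_\sigma l_\sigma\big(\beta A_\sigma+m_\sigma w(A_\sigma)\big)\le b .$$
Lemma 6.1 yields $\rho\in\Pi(\mu,\nu)$ with $S(\rho)\le b$. Hence $T(\nu)\le b$. $\square$

*Proof of Theorem 2.6.* By Theorem 2.3, $\frac1{kn}\log\mathbb P(\Sigma,N^k_n\in F)\to-b$. Suppose the conclusion fails. Then Proposition 4.2 applies with this $b$, with $F_j=\{\rho:\rho_1\in F\}$ and with $G=\mathcal U^c$. It gives $\rho$, $\lambda\notin\mathcal U$ and $A$ such that $A\,\mathcal H^1\le\lambda$ and
$$\beta\|\lambda\|+\int c_A\,d\rho\le b\le\beta V(A)+\int c_A\,d\rho .$$
Hence $\lambda=A\,\mathcal H^1$ and $A$ is optimal. This contradicts $\lambda\notin\mathcal U$. $\square$

## 7. Two lemmas on rectifiable curves

*Proof of Lemma 3.1.* The range of a path in (2.1) contains an arc $I$ from $x$ to $y$, by (G2). For every energy $E$,
$$\tfrac12\big(|\dot\gamma|^2+w(A)^2\big)\ge w_E(A)\,|\dot\gamma|-E .$$
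Integrating and using $\tau\le\theta$, we see that the action of the path is at least $C_A(I)$.

Conversely, let $C_A(I)<\infty$, so that $w(A)$ is integrable on $I$. For a number $E>0$, run along $I$ at speed $w_E(A)$. The duration and the action are
$$\tau(E)=\int_I\frac{d\mathcal H^1}{w_E(A)}\qquad\text{and}\qquad\int_Iw_E(A)\,d\mathcal H^1-E\tau(E).$$
The function $\tau$ is finite and continuous on $(0,\infty)$, and it vanishes at infinity. If $\tau(E)=\theta$ for some $E$, the corresponding action is at most $C_A(I)$. Otherwise $\tau(E)<\theta$ for all $E>0$. Letting $E\to0$ then gives $c_A(x,y)\le\int_Iw(A)\,d\mathcal H^1\le C_A(I)$. $\square$

*Proof of Lemma 5.1.* Choose $A$ with $\beta V(A)+\int c_A\,d\rho<b$.

*Step 1: finitely many routes.* Partition a large ball into $m-1$ small Borel sets $Y$. For each cube $Q$ of generation $g_0$ and each $Y$ with $\rho(Q\times Y)>0$, move the mass of $Q\times Y$ to a point of this set where $c_A$ is at most its $\rho$-average. Move the remaining mass of $Q\times\mathbb R^d$, possibly zero, to a point $(x,x)$ with $x\in Q$.

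The new plan $\sum_\pi m_\pi\delta_{(x_\pi,y_\pi)}$ has no larger $c_A$-cost. If the ball is large and the sets $Y$ are small, it is within $\eta$ of $\rho$ for all large $g_0$. Pairs with $x_\pi=y_\pi$ get empty routes. For the others, Lemma 3.1 provides arcs $I_\pi$ with
$$\beta V(A)+\sum_\pi m_\pi C_A(I_\pi)<b .\tag{7.1}$$

*Step 2: straightening.* We must replace these arcs by polygonal lines while counting their common parts only once. Let $\Gamma=\bigcup_\pi I_\pi$ and $\xi>0$. By (G3) and the Vitali–Besicovitch theorem, finitely many disjoint closed balls $\bar B=\bar B(z,r)$, centred on $\Gamma$, cover $\Gamma$ up to length $\xi$ and have the following properties:

- $\mathcal H^1(\Gamma\cap\bar B)\le2r(1+\xi)$;
- the arcs which do not contain $z$ miss $\bar B$;
- there is a unit vector $e$ such that, in each arc through $z$, the subarc of length $2r$ centred at $z$ has its ends within $\xi r$ of $z-re$ and $z+re$.

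With each ball associate the segment $\sigma=[z-re,z+re]$ and the section
$$A_\sigma=\frac1{2r}\int_{\Gamma\cap\bar B}A\,d\mathcal H^1 .$$
It is finite, and it is positive because $w(A)$ is integrable on the arcs. These segments have total volume at most $V(A)$. If $I'$ is one of the subarcs above, Jensen's inequality for the convex decreasing function $w_E$ gives
$$l_\sigma w_E(A_\sigma)\le\int_{I'}w_E(A)\,d\mathcal H^1 .$$

Let the route $\pi$ follow, in order, the segments of the balls centred on $I_\pi$. Join them to each other, to $x_\pi$ and to $y_\pi$ by new segments of section $1$. By the three properties, the new segments have total length at most $C\xi$, with $C$ independent of $\xi$. So the volume of the network is at most $V(A)+C\xi$, and
$$C_\pi\le\sup_E\Big\{\int_{I_\pi}w_E(A)\,d\mathcal H^1+C\xi\,w_E(1)-E\theta\Big\}.$$
Since $w_E\le w+\sqrt{2E}$, only a bounded range of $E$ matters in this supremum. It therefore tends to $C_A(I_\pi)$ as $\xi\to0$. By (7.1), the cost of the network is less than $b$ for small $\xi$. $\square$
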